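\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
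\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{An Algebraic Criterion for Open-Loop Solvability of Stably Finite Time-Invariant Stochastic Linear-Quadratic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Open-loop solvability of a stochastic linear-quadratic (LQ) problem is known to be equivalent to solvability by a possibly singular feedback. This equivalence does not tell whether a given problem has an optimal control. We answer that question for homogeneous finite-horizon problems with constant coefficients and a one-dimensional Brownian motion, under stable finiteness: the value remains finite when the terminal weight is slightly decreased. The weights may be indefinite and singular. The assumption holds for almost every terminal weight with finite value, and for every positive definite terminal weight if the running cost is nonnegative.

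At most $n+1$ steps of linear algebra, $n$ being the state dimension, reduce the computation of the value to a strongly regular Riccati equation. Optimal controls then exist at all initial pairs if and only if a rank condition holds and a finite system of linear equations is solvable. That system is built from the Taylor coefficients of the reduced feedback at the terminal time and the growth rates of a discounted algebraic Riccati equation. The criterion does not involve the horizon and is decidable for algebraic data. When it holds, we construct an optimal feedback that is analytic before the terminal time and blows up there at most polynomially. An example shows that stable finiteness cannot be weakened to finiteness.
\end{abstract}

\noindent{\bf Keywords:} Linear-quadratic control, singular control, open-loop solvability, generalized closed-loop solvability, Riccati equation.

\medskip
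\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 49N35, 93B27, 93E20.

\section{Introduction}

Stochastic linear-quadratic (LQ) control began with Wonham \cite{Wonham}, and its indefinite version with Chen, Li and Zhou \cite{CLZ}. For a uniformly convex cost the theory is complete: the Riccati equation has a strongly regular solution, which gives the value and the optimal feedback (Sun, Li and Yong \cite{SLY}). Without uniform convexity, a finite value need not be attained. When it is attained, there need not be a square-integrable optimal feedback \cite{SLY}.

The second gap is now understood. Wang, Sun and Yong \cite{WSY} introduced weak closed-loop solvability, and Mei \cite{Mei} generalized closed-loop solvability. Both allow feedbacks that are not square-integrable, and both papers show that the resulting notion is equivalent to open-loop solvability. In \cite{Mei} the optimal feedback has at most countably many singular times. At such a time the value matrix may jump, and every optimal trajectory must lie in the kernel of the jump.

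The first gap is the existence problem itself. The known equivalent conditions ask for a solution of a constrained forward-backward stochastic differential equation, or for a uniform bound on a family of regularized optimal controls \cite{SLY,WSY}. Zhang and Xu \cite{ZX} arrive at range conditions together with a terminal constraint, which some control still has to meet. Zhang, Yang and Meng \cite{ZYM} describe the value, for random coefficients, by a Riccati equation with an unknown compensating measure, and again characterize attainment by regularization. None of these is a finite test on the data, even for constant coefficients. The following example shows one of the difficulties.

\begin{example}\label{ex:intro}
For $\theta\in\dbR$, consider
$$dX_1=u\,dt,\quad dX_2=X_2\,dW,\qquad J=\dbE\big[(X_1(T)-\theta X_2(T))^2+X_2(T)^2\big].$$
The terminal weight is positive definite. For $s<T$ the value is $e^{T-s}x_2^2$, whatever $\theta$ is. Yet the problem is open-loop solvable only for $\theta=0$ (see Section \ref{sec:ex}). For $\theta\neq0$ the kernel of the jump is the line $x_1=\theta x_2$, and the noise keeps pushing the state off this line. So the value function on $[0,T)$ does not determine solvability.
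\end{example}

We therefore ask: {\bf Can one decide from the coefficients whether optimal controls exist, and if they do, write down the singular optimal feedback?}

We do both for homogeneous problems with constant coefficients and scalar noise that are \emph{stably finite}, that is, still finite after a small decrease of the terminal weight. Theorem \ref{thm:value} computes the value from a strongly regular Riccati equation on a subspace. Theorem \ref{thm:main}, the main result, shows that there are exactly two obstructions to existence.

The first obstruction is the need for an impulse at the initial time, and a rank condition detects it. The second is that reaching the kernel of the terminal jump may cost infinite energy, and a finite linear system detects it. The second obstruction is absent from deterministic problems, and it can involve derivatives of any order and non-integer exponents. In Example \ref{ex:chain}, which has three integer parameters $j,k,r$, optimal controls exist exactly when $2^j(2k+1)\ge 2r$.

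Several ingredients come from earlier work. The reduction is a stochastic version of the iterated Goh transformation of deterministic singular control; see Goh \cite{Goh}, Clements and Anderson \cite{CA}, and Hautus and Silverman \cite{HS}. That a coercive terminal weight and a nondegenerate controlled noise can replace a positive control weight is known from Kohlmann and Tang \cite{KT}. When the running cost vanishes, our subspace iteration is dual to the one of Goreac \cite{Goreac}. L\"u and Wang \cite{LW} recently showed that this iteration characterizes exact null controllability, with a polynomial upper bound on the cost. We use their idea of combining semialgebraic geometry with increasingly fast stabilizers.

For our purpose an upper bound is not enough. We need matching upper and lower bounds in every direction, in the spirit of Seidman's deterministic estimate \cite{Seidman}. We must also hit a subspace while the rest of the state keeps diffusing. The main new step shows that this is possible with finite energy if and only if a polynomial family of subspaces is invariant up to prescribed orders.

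Section \ref{sec:for} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:red} carries out the reduction, and Section \ref{sec:fast} estimates the cost of fast steering. The criterion is proved in Section \ref{sec:proof}. Section \ref{sec:ex} contains examples, and Section \ref{sec:cr} discusses what remains open.

\section{Formulation}\label{sec:for}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\dbF=\{\cF_t\}$. Write $\dbS^n$ for the symmetric $n\times n$ matrices. For a symmetric $P$ and a vector or matrix $Z$, put $P[Z]=\tr(Z^\top PZ)$. Norms and inner products of matrices are those of Frobenius. The letter $K$ denotes a positive constant that may change from line to line, and $P\asymp P'$ means $K^{-1}P'\le P\le KP'$. Spaces of dimension zero are allowed.

For constant matrices $A,B,C,D,S$ and constant symmetric matrices $Q,R,G$, consider
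\begin{align}
&dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(s)=x\in\dbR^n,\label{state}\\
&J(s,x;u)=\dbE\Big[\int_s^T\big(Q[X]+2\lan SX,u\ran+R[u]\big)dt+G[X(T)]\Big].\label{cost}
\end{align}
Controls belong to $\sU[s,T]=L^2_\dbF(s,T;\dbR^m)$, the space of progressively measurable square-integrable processes.

\medskip
\noindent{\bf Problem (LQ):} given $(s,x)\in[0,T)\times\dbR^n$, find a control attaining $V(s,x):=\inf_{u\in\sU[s,T]}J(s,x;u)$.

\begin{definition}[Solvability]
Problem (LQ) is \emph{open-loop solvable} if an optimal control exists at every $(s,x)$. It is \emph{generalized closed-loop solvable} \cite{Mei} if there is one deterministic $\Theta(\cdot)$ such that, at every $(s,x)$, some optimal control satisfies $u=\Theta X$. It is \emph{closed-loop solvable} if $\Theta$ can be taken in $L^2(0,T;\dbR^{m\times n})$.
\end{definition}

\begin{definition}[Stable Finiteness]
Problem (LQ) is \emph{stably finite} if, for some $\e>0$, the problem with terminal weight $G-\e I$ has a finite value at $(0,x)$ for all $x$. With the other data fixed, $\cG_T$ denotes the set of such $G$.
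\end{definition}

The value is concave and nondecreasing in $G$. Hence the weights $G$ with $V(0,\cdot)>-\infty$ form a convex set whose interior is $\cG_T$. The weights with finite value that we leave out lie on the boundary of a convex set, which is Lebesgue null. If the running cost is nonnegative, then $\cG_T$ contains every $G>0$, for every $T$.

We use the following result.

\begin{theorem}[{\cite[Section 4]{SLY}}]\label{thm:SLY}
The cost is uniformly convex, that is, $J(0,0;u)\ge\delta\,\dbE\int_0^T|u|^2dt$ for some $\delta>0$ and all $u$, if and only if the Riccati equation
\begin{align*}
&\dot P+A^\top P+PA+C^\top PC+Q\\
&\quad-(B^\top P+D^\top PC+S)^\top(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S)=0,\qquad P(T)=G,
\end{align*}
has a strongly regular solution, that is, a solution on $[0,T]$ with $R+D^\top PD$ uniformly positive definite. In that case, with $\Theta=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S)$,
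$$J(s,x;u)=P(s)[x]+\dbE\int_s^T(R+D^\top PD)[u-\Theta X]\,dt .$$
\end{theorem}

Since the coefficients are constant, a strongly regular solution and its feedback are real-analytic on $[0,T]$.

\section{An Algebraic Criterion for Solvability}\label{sec:main}

For $e=(x,u)\in\dbR^n\times\dbR^m$, write $\bx e=x$, $\ba e=Ax+Bu$ and $\bc e=Cx+Du$. For $P\in\dbS^n$, let
$$M(P)=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}+\bx^\top P\ba+\ba^\top P\bx+\bc^\top P\bc .$$

\begin{definition}[Reduction Algorithm]\label{def:alg}
Start with $\cS_0=\{0\}$ and $P_0=0$. Given $\cS_k\subset\dbR^n$ and $P_k\in\dbS^n$, set
$$\cZ_k=\{e:\ \bx e\in\cS_k,\ \bc e\in\cS_k,\ M(P_k)e\perp\cS_k\times\dbR^m\},\qquad \cS_{k+1}=\cS_k+\ba\cZ_k,$$
and let $P_{k+1}\in\dbS^n$ be any solution of the linear equations
\begin{equation}\label{Pk}
(P_{k+1}-P_k)\cS_k=\{0\},\qquad M(P_{k+1})\cZ_k=\{0\}.
\end{equation}
If \eqref{Pk} has no solution, the algorithm \emph{fails}. If it has one and $\cS_{k+1}=\cS_k$, the algorithm \emph{succeeds} and returns $(\cS,\cZ,P_*)=(\cS_k,\cZ_k,P_k)$. Otherwise it continues.
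\end{definition}

The algorithm uses neither $G$ nor $T$, and it ends at some $k\le n$. By \eqref{Pk}, the spaces $\cZ_k$ increase. On success,
\begin{equation}\label{Zprop}
\bx\cZ,\ \ba\cZ,\ \bc\cZ\subset\cS,\qquad M(P_*)\cZ=\{0\}.
\end{equation}
The last identity holds because the three inclusions give $M(P_{k+1})=M(P_k)$ on $\cZ$.

Let $\pi$ be the orthogonal projection onto $\cS^\perp$, and write $x=y+z$ with $y=\pi x$ and $z\in\cS$. Put
$$\cN=\{w\in\dbR^m:(0,w)\in\cZ\},\qquad \cV=\big(\cS\cap(\bx\cZ)^\perp\big)\times\cN^\perp .$$
Then $\cS\times\dbR^m=\cV\oplus\cZ$. If $G-P_*$ is positive definite on $\cS$, completing the square defines a symmetric $\widetilde G$ on $\cS^\perp$ and a linear map $\Gamma_0:\cS^\perp\to\cS$ by
\begin{equation}\label{short}
(G-P_*)[y+z]=\widetilde G[y]+(G-P_*)[z-\Gamma_0y].
\end{equation}
The \emph{reduced problem} is the LQ problem with state $y\in\cS^\perp$, control $v\in\cV$, dynamics
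$$dy=\pi\ba\big((y,0)+v\big)\,dt+\pi\bc\big((y,0)+v\big)\,dW,$$
running cost $M(P_*)[(y,0)+v]$ and terminal weight $\widetilde G$.

\begin{theorem}\label{thm:value}
Problem (LQ) is stably finite if and only if the algorithm succeeds, $G-P_*$ is positive definite on $\cS$, and the Riccati equation of the reduced problem has a strongly regular solution $\widetilde P$ on $[0,T]$. In that case
\begin{equation}\label{value}
V(s,x)=P_*[x]+\widetilde P(s)[\pi x],\qquad 0\le s<T.
\end{equation}
In particular, the value matrix is analytic on $[0,T)$. Its jump at $T$ has rank $\dim\cS$ and kernel $\{z=\Gamma_0y\}$.
\end{theorem}

Assume now that Problem (LQ) is stably finite, and let $\widetilde\Theta$ be the optimal feedback of the reduced problem. Our first condition is the rank condition
\begin{equation}\tag{C1}
\bx\cZ=\cS .
\end{equation}
Under (C1) we have $\cV=\{0\}\times\cN^\perp$, and we regard $\widetilde\Theta(t)$ as a map into $\cN^\perp$. Choose a linear $F:\cS\to\dbR^m$ such that $\cZ=\{(z,Fz+w):z\in\cS,\ w\in\cN\}$. By \eqref{Zprop}, the maps
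$$A_1=(A+BF)|_\cS,\quad C_1=(C+DF)|_\cS,\quad B_1=B|_\cN,\quad D_1=D|_\cN$$
take values in $\cS$. They define the \emph{fast system}
\begin{equation}\label{fast}
dz=(A_1z+B_1w)\,dt+(C_1z+D_1w)\,dW .
\end{equation}
For $\Pi\ge0$ on $\cS$, define the symmetric map $\cR(\Pi)$ by
\begin{equation}\label{Ric}
\cR(\Pi)[z]=\min_{w\in\cN}\big\{|z|^2+|w|^2+2\lan\Pi z,A_1z+B_1w\ran+\Pi[C_1z+D_1w]\big\}.
\end{equation}
The minimizer is $w=\Psi(\Pi)z$, where $\Psi(\Pi)=-(I+D_1^\top\Pi D_1)^{-1}(B_1^\top\Pi+D_1^\top\Pi C_1)$.

Proposition \ref{prop:fast} will show that the following two objects exist. For $\lambda\ge0$, $\widehat\Pi(\lambda)$ is the unique positive definite solution of the discounted algebraic Riccati equation
\begin{equation}\label{ARE}
\lambda\widehat\Pi+\cR(\widehat\Pi)=0 .
\end{equation}
For $\tau>0$, $\Pi(\tau)$ is the increasing limit, as $N\to\infty$, of the solutions of $\Pi_N'=\cR(\Pi_N)$, $\Pi_N(0)=NI$. We define the subspaces
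$$\cE_j=\{z\in\cS:\ \widehat\Pi(\lambda)[z]=o(\lambda^j)\text{ as }\lambda\to\infty\},\qquad j=1,2,\dots$$
The same proposition gives $\cE_1=\{0\}$, and $\cE_j=\cS$ for large $j$.

Throughout, $\tau=T-t$ is the remaining time. Define analytic families of maps on $\cS^\perp$ by
\begin{align*}
\bar A(\tau)&=\pi\big(A+B\widetilde\Theta(t)\big),& a(\tau)&=(I-\pi)\big(A+B\widetilde\Theta(t)\big),\\
\bar C(\tau)&=\pi\big(C+D\widetilde\Theta(t)\big),& c(\tau)&=(I-\pi)\big(C+D\widetilde\Theta(t)\big).
\end{align*}
For linear maps $\Gamma(\tau):\cS^\perp\to\cS$ and $\Lambda(\tau):\cS^\perp\to\cN$, with $\Gamma'=d\Gamma/d\tau$, define the \emph{residuals}
\begin{equation}\label{res}
\rho_0=\Gamma'+A_1\Gamma+B_1\Lambda+a-\Gamma\bar A,\qquad
\rho_1=C_1\Gamma+D_1\Lambda+c-\Gamma\bar C .
\end{equation}
Our second condition is that there exist polynomials $\Gamma,\Lambda$ in $\tau$ with
\begin{equation}\tag{C2}
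\Gamma(0)=\Gamma_0,\qquad \im\rho_0^{(r)}(0)\subset\cE_{2r+2},\qquad \im\rho_1^{(r)}(0)\subset\cE_{2r+1}\quad\text{for all }r\ge0 .
\end{equation}
If $\cE_{2\nu+1}=\cS$, only $r<\nu$ matters. So (C2) is a finite system of linear equations in $\Gamma'(0),\dots,\Gamma^{(\nu)}(0)$ and $\Lambda(0),\dots,\Lambda^{(\nu-1)}(0)$.

\begin{theorem}\label{thm:main}
Suppose that Problem (LQ) is stably finite. The following are equivalent.

{\rm(1).} Problem (LQ) is open-loop solvable.

{\rm(2).} For some $s\in[0,T)$, an optimal control exists at $(s,x)$ for every $x$.

{\rm(3).} Conditions {\rm(C1)} and {\rm(C2)} hold.

\noindent In that case, for any $\Gamma,\Lambda$ satisfying {\rm(C2)}, the feedback
\begin{equation}\label{feedback}
\Theta(t)x=\widetilde\Theta(t)y+Fz+\Lambda(\tau)y+\Psi\big(\Pi(\tau)\big)\big(z-\Gamma(\tau)y\big)
\end{equation}
generates an optimal control in $\sU[s,T]$ at every $(s,x)$. It is analytic on $[0,T)$, and $|\Theta(t)|\le K(T-t)^{-\alpha}$ for some $\alpha\ge0$.
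\end{theorem}

The conditions have a geometric meaning. The component $z$ can be moved arbitrarily fast at arbitrarily small cost. Condition (C1) says that it does not have to jump at the initial time. In (C2), the moving subspace $\{z=\Gamma(\tau)y\}$ ends at the kernel of the jump of the value. The residuals $\rho_0$ and $\rho_1$ are the drift and the noise that push the state off this subspace. The spaces $\cE_j$ measure how much of each can be corrected with finite energy.

\begin{corollary}\label{cor}
Suppose that Problem (LQ) is stably finite.

{\rm(1).} It is closed-loop solvable if and only if $\Ker R\cap\Ker D\subset\Ker B$.

{\rm(2).} Open-loop solvability is the same for all horizons $T$ with $G\in\cG_T$. If the entries of $A,B,C,D,Q,S,R,G$ are real algebraic numbers, it can be decided by a finite algorithm.

{\rm(3).} Assume {\rm(C1)}, and put $\Theta_Gx=\widetilde\Theta(T)y+Fz$. The problem is open-loop solvable for every $G\in\cG_T$ in each of the following cases:
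\begin{itemize}
\item[\rm(a)] $\cS=\dbR^n$;
\item[\rm(b)] $D\cN=\cS$;
\item[\rm(c)] there is $\gamma\in\dbR$ with $\im(C+D\Theta_G-\gamma I)\subset D\cN$ for all $G\in\cG_T$.
\end{itemize}
In all other cases, the $G\in\cG_T$ for which it is open-loop solvable lie in a proper algebraic subset of $\dbS^n$.
\end{corollary}

Case (c) includes $C=0$, $D=0$. For stably finite deterministic problems, (C1) alone is therefore the criterion.

\section{Regularized and Relaxed Problems}\label{sec:red}

The first lemma applies to any LQ problem with constant coefficients.

\begin{lemma}\label{lem:reg}
{\rm(1).} If $V(0,x)>-\infty$ for all $x$, there is $\bar P\in\dbS^n$ such that $M(\bar P)(0,v)=0$ for all $v\in\Ker R\cap\Ker D$.

{\rm(2).} If the problem is stably finite and $\Ker R\cap\Ker D=\{0\}$, then the cost is uniformly convex.
\end{lemma}

\begin{proof}
Finiteness and scaling give $J(0,0;u)\ge0$. For $\delta\in(0,1]$, replace $R$ by $R+\delta I$, and let $P^\delta$ be the solution given by Theorem \ref{thm:SLY}. The Riccati equation implies
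\begin{equation}\label{q}
q^\delta(t,x,u):=\dot P^\delta(t)[x]+M(P^\delta(t))[(x,u)]+\delta|u|^2\ge0 .
\end{equation}
The zero control gives $P^\delta\le K_0I$, with $K_0$ independent of $\delta$. Also $P^\delta(0)[x]\ge V(0,x)$. Hence $\varphi=\tr(K_0I-P^\delta)\ge0$ is bounded at $t=0$, and $|P^\delta|\le K(1+\varphi)$. Taking $u=0$ in \eqref{q} gives $\dot\varphi\le K(1+\varphi)$. By Gronwall's inequality and \eqref{q} again,
\begin{equation}\label{Pbd}
|P^\delta|\le K,\qquad \dot P^\delta\ge-KI,\qquad\text{uniformly in $t$ and $\delta$}.
\end{equation}

(1). Let $\bar P$ be a limit point of $T^{-1}\int_0^TP^\delta dt$ as $\delta\to0$. Averaging \eqref{q} shows that the quadratic form $K|x|^2+M(\bar P)[(x,u)]$ is nonnegative. It vanishes at $(0,v)$ when $Rv=0$ and $Dv=0$. So $(0,v)$ lies in its kernel, which is the claim.

(2). Construct $P^\delta$ for the terminal weight $G-\e I$. There is $\kappa>0$ such that
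$$R+\delta I+D^\top P^\delta(t)D+D^\top D\ge2\kappa I$$
for all $t$ and all small $\delta$. Otherwise, compactness would give a matrix $P$ and a unit vector $v$ with $R+D^\top PD\ge0$ and $(R+D^\top PD)[v]+|Dv|^2=0$. Then $Dv=0$ and $Rv=0$, which is excluded. Together with \eqref{Pbd}, this yields
$$q^\delta(t,x,u)+2\lan x,Ax+Bu\ran+|Cx+Du|^2\ge\kappa|u|^2-K|x|^2 .$$
Apply It\^o's formula to $e^{Kt}|X|^2$, with $X(0)=0$. Since $q^\delta\ge0$,
$$\kappa\,\dbE\int_0^T|u|^2dt\le e^{KT}\Big(\dbE|X(T)|^2+\dbE\int_0^Tq^\delta(t,X,u)\,dt\Big).$$
On the other hand, It\^o's formula for $P^\delta[X]$ shows that the cost with terminal weight $G$ satisfies
$$J(0,0;u)+\delta\,\dbE\int_0^T|u|^2dt=\e\,\dbE|X(T)|^2+\dbE\int_0^Tq^\delta(t,X,u)\,dt .$$
Combine the last two displays and let $\delta\to0$.
\end{proof}

Next we relax the state equation by imposing it only modulo $\cS_k$. Fix $(s,x)$ with $s<T$, and let $\pi_k$ be the orthogonal projection onto $\cS_k^\perp$. Let $\cA_k$ be the set of pairs
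$$(e,\xi)\in L^2_\dbF(s,T;\dbR^{n+m})\times L^2_{\cF_T}(\Omega;\dbR^n)$$
for which the process
$$y(t)=\pi_kx+\int_s^t\pi_k\ba e\,dr+\int_s^t\pi_k\bc e\,dW$$
satisfies $y=\pi_k\bx e$ almost everywhere and $y(T)=\pi_k\xi$. Define the continuous functional
$$I_P(e,\xi)=P[x]+\dbE\int_s^TM(P)[e]\,dt+\dbE\,(G-P)[\xi].$$
The set $\cA_0$ consists of the pairs $((X,u),X(T))$ given by \eqref{state}. On $\cA_0$ we have $I_P=J$ for every $P$, by It\^o's formula.

\begin{lemma}\label{lem:relax}
Whenever the algorithm has produced $P_k$, we have $V(s,x)=\inf_{\cA_k}I_{P_k}$.
\end{lemma}

\begin{proof}
We argue by induction on $k$. The matrix $P_{k+1}-P_k$ vanishes on $\cS_k$, so It\^o's formula gives $I_{P_{k+1}}=I_{P_k}$ on $\cA_k$. By \eqref{Pk}, adding a $\cZ_k$-valued process to $e$ does not change $I_{P_{k+1}}$. The set
$$\mathcal B=\cA_k+\big(L^2_\dbF(s,T;\cZ_k)\times\{0\}\big)$$
is contained in $\cA_{k+1}$. It remains to prove that it is dense there.

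Put $\varpi=\pi_k-\pi_{k+1}$. Write $e=(y+\eta,0)+v$, where $y\in\cS_{k+1}^\perp$, $\eta\in\im\varpi$ and $v\in\cS_k\times\dbR^m$. An element of $\cA_{k+1}$ depends continuously on the free data $\eta$, $v$, $\varpi\xi$ and $(I-\pi_k)\xi$. The remaining components $y$ and $\pi_{k+1}\xi=y(T)$ are determined by a linear SDE.

We may assume that $\eta$ is absolutely continuous, with $\eta(s)=0$, $\dot\eta\in L^2_\dbF$ and $\varpi\xi=\eta(T)$, because such data are dense. To see this, replace $\varpi\xi$, and also $\eta$ on $[T-\e,T]$, by $\dbE[\varpi\xi\,|\,\cF_{T-\e}]$. Then extend $\eta$ by zero before $s$ and average it over $[t-h,t]$, with $h<\e$.

Keep $v$ and $(I-\pi_k)\xi$. For $N\ge1$, let $e^N=(y^N+\eta^N,0)+v$, where
\begin{align*}
dy^N&=\pi_{k+1}\ba e^Ndt+\pi_{k+1}\bc e^NdW,& y^N(s)&=\pi_{k+1}x,\\
d\eta^N&=\big(\dot\eta-N(\eta^N-\eta)\big)dt+\varpi\bc e^NdW,&\eta^N(s)&=\varpi x,
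\end{align*}
and let $\xi^N=y^N(T)+\eta^N(T)+(I-\pi_k)\xi$. Since $\varpi\ba\cZ_k=\im\varpi$, there is $\zeta^N\in L^2_\dbF(s,T;\cZ_k)$ such that $\varpi\ba(e^N+\zeta^N)$ is the drift of $\eta^N$. The maps $\pi_k\bx$, $\pi_k\bc$ and $\pi_{k+1}\ba$ vanish on $\cZ_k$. Hence $(e^N+\zeta^N,\xi^N)\in\cA_k$, and $(e^N,\xi^N)\in\mathcal B$.

Let $\varphi=\dbE|y^N-y|^2$, $\psi=\dbE|\eta^N-\eta|^2$ and $b=2\dbE|\bc e|^2\in L^1(s,T)$. With $K$ independent of $N$,
$$\dot\varphi\le K(\varphi+\psi),\qquad\varphi(s)=0,\qquad\dot\psi\le-2N\psi+K(\varphi+\psi)+b .$$
So $\varphi+\psi$ is bounded uniformly in $N$. For every $t\in(s,T]$, as $N\to\infty$,
$$\psi(t)\le e^{-2N(t-s)}\psi(s)+\int_s^te^{-2N(t-r)}\big(K+b(r)\big)dr\longrightarrow0 .$$
Therefore $\int_s^T\psi\,dt\to0$ and $\sup\varphi\to0$. This gives $(e^N,\xi^N)\to(e,\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Suppose that the problem is stably finite and that $P_k$ has been constructed. Minimize $I_{P_k}-P_k[x]$ over the elements of $\cA_k$ with $\xi\in\cS_k^\perp$. This is an LQ problem with state in $\cS_k^\perp$ and control in $\cS_k\times\dbR^m$, and it is finite at time $0$ by Lemma \ref{lem:relax}. For this problem, the space $\Ker R\cap\Ker D$ is $\cZ_k$, and the matrix $M(\bar P)$ is $M(P_k+\pi_k\bar P\pi_k)$. So Lemma \ref{lem:reg}(1) provides a solution $P_{k+1}=P_k+\pi_k\bar P\pi_k$ of \eqref{Pk}. Thus the algorithm succeeds.

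In the last relaxed problem, the component $(I-\pi)\xi$ is free. Lemma \ref{lem:relax} for the weight $G-\e I$ then forces $G-\e I-P_*\ge0$ on $\cS$, so $G-P_*$ is positive definite there. By \eqref{Zprop}, the $\cZ$-component of the control affects neither the dynamics nor the cost. By \eqref{short}, $V(s,x)-P_*[x]$ is therefore the value of the reduced problem at $(s,\pi x)$.

The reduced problem is stably finite, because
$$(\widetilde G-\e I)[y]\ge(G-\e I-P_*)[y+\Gamma_0y].$$
If $v$ belongs to its space $\Ker R\cap\Ker D$, then $\bc v\in\cS$ and $M(P_*)v\perp\cV$. By \eqref{Zprop}, also $M(P_*)v\perp\cZ$. Hence $v\in\cZ\cap\cV=\{0\}$. Lemma \ref{lem:reg}(2) and Theorem \ref{thm:SLY} now give $\widetilde P$ and \eqref{value}. The description of the jump follows from \eqref{short}.

Conversely, suppose that the three conditions hold. They persist when $G$ is replaced by $G-\e I$ with $\e$ small, by continuous dependence for ODEs. Lemma \ref{lem:relax} and Theorem \ref{thm:SLY} then give \eqref{value} for this weight, so its value is finite.
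\end{proof}

\section{The Cost of Fast Steering}\label{sec:fast}

\begin{proposition}\label{prop:fast}
Suppose that the algorithm succeeds and {\rm(C1)} holds. Then \eqref{ARE} has a unique positive definite solution for each $\lambda\ge0$. The limit $\Pi(\tau)$ is finite for $\tau>0$ and solves $\Pi'=\cR(\Pi)$. There are an orthonormal basis $\{\mathbf e_i\}$ of $\cS$ and rational numbers $\alpha_i\ge1$ such that, in this basis,
\begin{equation}\label{diag}
\widehat\Pi(\lambda)\asymp\diag(\lambda^{\alpha_i})\quad(\lambda\ge1/T),\qquad
\Pi(\tau)\asymp\diag(\tau^{-\alpha_i})\quad(0<\tau\le T).
\end{equation}
Consequently, $\cE_j=\operatorname{span}\{\mathbf e_i:\alpha_i<j\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the algebraic Riccati equation.}
Run the algorithm for the fast system \eqref{fast} with zero running cost, taking every $P_k=0$. Identify $(z,w)$ with $(z,Fz+w)\in\cZ$. The new subspaces $\cS_k'$, $\cZ_k'$ satisfy
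$$\cZ_k'=\{e\in\cZ:\bx e\in\cS_k',\ \bc e\in\cS_k'\}.$$
Since $\cZ_k\subset\cZ$, induction gives $\cZ_k\subset\cZ_k'$ and $\cS_k\subset\cS_k'$. So this run ends with the whole space $\cS$. By Lemma \ref{lem:relax}, $\inf_w\dbE|z(1)|^2=0$ for every $z(0)$.

Fix $\lambda\ge0$. Choosing controls for a basis, we get a control that is linear in $z(0)$ and satisfies $\dbE|z(1)|^2\le\frac12e^{-\lambda}|z(0)|^2$. Repeating it on successive unit intervals shows that
\begin{equation}\label{disc}
\inf_w\dbE\int_0^\infty e^{\lambda t}\big(|z|^2+|w|^2\big)dt<\infty .
\end{equation}
Truncate this problem to a finite horizon. The value matrix is positive definite and bounded, increases with the horizon, and solves an autonomous equation with right-hand side $\lambda\Pi+\cR(\Pi)$. Its limit is therefore a positive definite solution of \eqref{ARE}.

Conversely, let $\widehat\Pi>0$ solve \eqref{ARE}. Apply It\^o's formula to $e^{\lambda t}\widehat\Pi[z]$ and use \eqref{Ric}. Any control of finite cost has $\liminf_{t\to\infty}e^{\lambda t}\dbE|z(t)|^2=0$, so its cost is at least $\widehat\Pi[z(0)]$. The feedback $\Psi(\widehat\Pi)$ has cost at most $\widehat\Pi[z(0)]$. Hence $\widehat\Pi$ is the value matrix of \eqref{disc}. It follows that $\widehat\Pi(\lambda)$ is unique, nondecreasing and semialgebraic in $\lambda$ (see Appendix \ref{app}).

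\emph{Step 2: the diagonal form.}
The positive semialgebraic function $\det\widehat\Pi(\lambda)$ is asymptotic to a multiple of a power of $\lambda$. So the eigenvalues of $\widehat\Pi(\lambda)^{-1}\widehat\Pi(2\lambda)$, which are at least $1$, have a bounded product. Thus there is a constant $K_1$ with
\begin{equation}\label{doubling}
\widehat\Pi(2\lambda)\le K_1\widehat\Pi(\lambda),\qquad\lambda\ge0 .
\end{equation}
Expand $L(\lambda):=\widehat\Pi(\lambda)^{1/2}=\sum_q\lambda^qL_q+o(1)$, where $q$ runs over finitely many nonnegative rationals, say $d$ of them. Since $|z|\le K|L(\lambda)z|$, the remainder can be absorbed for large $\lambda$. Hence $|L(\lambda)z|\le K\sum_q\lambda^q|L_qz|$. By \eqref{doubling}, also
$$\Big|\sum_q2^{iq}\lambda^qL_qz\Big|\le K|L(\lambda)z|,\qquad i=0,\dots,d-1 .$$
The Vandermonde matrix $(2^{iq})$ is invertible, so $\lambda^q|L_qz|\le K|L(\lambda)z|$ for each $q$. Therefore
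$$\widehat\Pi(\lambda)[z]\asymp\sum_q\lambda^{2q}|L_qz|^2\asymp\sum_q\lambda^{2q}\operatorname{dist}\Big(z,\bigcap_{q'\ge q}\Ker L_{q'}\Big)^2 .$$
An orthonormal basis adapted to these nested subspaces gives the first part of \eqref{diag} for large $\lambda$. Monotonicity extends it to all $\lambda\ge1/T$.

\emph{Step 3: comparison of $\Pi(\tau)$ with $\widehat\Pi(1/\tau)$.}
By Theorem \ref{thm:SLY}, $\Pi_N(\tau)$ is the value matrix for the cost
$$\dbE\int_0^\tau\big(|z|^2+|w|^2\big)dt+N\,\dbE|z(\tau)|^2 .$$
It\^o's formula for $e^{t/\tau}\widehat\Pi(1/\tau)[z]$ gives $\widehat\Pi(1/\tau)\le e\,\Pi_N(\tau)$ as soon as $NI\ge\widehat\Pi(1/\tau)$.

For the upper bound, choose $\kappa>0$ with $K_1e^{-\kappa}\le1/2$. Split $[0,\tau)$ into consecutive intervals of lengths $2^{-i}\tau$, $i\ge1$. On the $i$-th interval use the feedback $\Psi(\widehat\Pi(\lambda_i))$, where $\lambda_i=2^i\kappa/\tau$. There
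$$\frac{d}{dt}\dbE\,\widehat\Pi(\lambda_i)[z]=-\lambda_i\,\dbE\,\widehat\Pi(\lambda_i)[z]-\dbE\big(|z|^2+|w|^2\big).$$
Let $\mu_i$ be the value of $\dbE\,\widehat\Pi(\lambda_i)[z]$ at the start of this interval. The running cost on the interval is at most $\mu_i$, and $\mu_{i+1}\le\mu_i/2$ by \eqref{doubling}. So the control is square-integrable, $z(\tau)=0$, and the total cost is at most $2\mu_1$. This gives $\Pi_N(\tau)\le2\widehat\Pi(2\kappa/\tau)\le K\widehat\Pi(1/\tau)$, and \eqref{diag} is proved.

The equation for $\Pi$ follows by dominated convergence in the integral equation for $\Pi_N$. Finally, the control just constructed satisfies
$$|z(0)|^2=\Big|\dbE\int_0^\tau(A_1z+B_1w)\,dt\Big|^2\le K\tau\,\widehat\Pi(1/\tau)[z(0)].$$
Hence $\alpha_i\ge1$.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

In this section Problem (LQ) is stably finite. Functions of $\tau$ that appear in an SDE are evaluated at $T-t$.

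Decompose an admissible pair as $(X,u)=(y,0)+v+\zeta$, with $y=\pi X$, $v\in\cV$ and $\zeta\in\cZ$, and put $z=X-y$. Let $\widetilde R(t)>0$ denote the matrix $R+D^\top PD$ of the reduced problem along $\widetilde P$. The identity $J=I_{P_*}$, together with \eqref{short} and Theorems \ref{thm:SLY} and \ref{thm:value}, gives
$$J(s,x;u)=V(s,x)+\dbE\int_s^T\widetilde R[v-\widetilde\Theta y]\,dt+\dbE\,(G-P_*)[z(T)-\Gamma_0y(T)] .$$
Therefore
\begin{equation}\label{opt}
u\text{ is optimal}\quad\Longleftrightarrow\quad v=\widetilde\Theta y\ \text{ and }\ z(T)=\Gamma_0y(T).
\end{equation}
Under (C1), the first condition means that $u=\widetilde\Theta y+Fz+w$ for some $w\in L^2_\dbF(s,T;\cN)$. The state equation then becomes
\begin{equation}\label{yz}
\begin{cases}
dy=\bar Ay\,dt+\bar Cy\,dW,\\
dz=(A_1z+B_1w+ay)\,dt+(C_1z+D_1w+cy)\,dW .
\end{cases}
\end{equation}
Let $\Gamma$ be absolutely continuous and $\Lambda\in L^2$. Then $\tilde z=z-\Gamma y$ and $\tilde w=w-\Lambda y$ satisfy
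\begin{equation}\label{err}
d\tilde z=(A_1\tilde z+B_1\tilde w+\rho_0y)\,dt+(C_1\tilde z+D_1\tilde w+\rho_1y)\,dW .
\end{equation}
Let $Y$ be the fundamental matrix of the equation for $y$, with $Y(s)=I$, and set
$$\Sigma=\dbE[YY^\top],\qquad\Upsilon=\Sigma\,\bar C^\top\Sigma^{-1}.$$
The matrix $\dbE Y$ is invertible and $\Sigma\ge(\dbE Y)(\dbE Y)^\top$. So $\Sigma$, $\Sigma^{-1}$ and $\Upsilon$ are continuously differentiable on $[s,T]$.

We begin with sufficiency.

\begin{lemma}\label{lem:suff}
If {\rm(C1)} and {\rm(C2)} hold, the feedback \eqref{feedback} generates an optimal control at every $(s,x)$.
\end{lemma}

\begin{proof}
Use the basis of Proposition \ref{prop:fast}. If row $i$ of $\rho_1$ vanishes at $0$ to the exact order $r$, then (C2) gives $\alpha_i<2r+1$. For $\rho_0$ it gives $\alpha_i<2r+2$. Hence, by \eqref{diag},
\begin{equation}\label{integr}
\Pi^{1/2}\rho_1\in L^2(0,T),\qquad\Pi^{1/2}\rho_0\in L^1(0,T).
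\end{equation}
The feedback is continuous on $[s,T)$, so the closed-loop state exists there. It satisfies \eqref{err} with $\tilde w=\Psi\tilde z$, where $\Psi=\Psi(\Pi)$. Put $A_\Psi=A_1+B_1\Psi$ and $C_\Psi=C_1+D_1\Psi$. Split $\tilde z=Z_1y(s)+z_2$, where
\begin{align*}
dZ_1&=(A_\Psi Z_1-\rho_1\Upsilon Y)\,dt+(C_\Psi Z_1+\rho_1Y)\,dW,&Z_1(s)&=0,\\
dz_2&=\big(A_\Psi z_2+(\rho_0+\rho_1\Upsilon)y\big)dt+C_\Psi z_2\,dW,&z_2(s)&=\tilde z(s).
\end{align*}
Since $\Upsilon\Sigma=\Sigma\bar C^\top$, the matrix $\Xi=\dbE[Z_1Y^\top]$ solves
$$\dot\Xi=A_\Psi\Xi+\Xi\bar A^\top+C_\Psi\Xi\bar C^\top,\qquad\Xi(s)=0 .$$
So $\Xi=0$. The cross terms in It\^o's formula for $\Pi[Z_1]$ are linear in $\Xi$, and they vanish. Using $\Pi'=\cR(\Pi)$, we obtain
\begin{align*}
\frac d{dt}\dbE\,\Pi[Z_1]+\dbE|\Psi Z_1|^2&\le\dbE\,\Pi[\rho_1Y]\le K|\Pi^{1/2}\rho_1|^2,\\
\frac d{dt}\dbE\,\Pi[z_2]+\dbE|\Psi z_2|^2&\le K\big(|\Pi^{1/2}\rho_0|+|\Pi^{1/2}\rho_1|\big)\big(1+\dbE\,\Pi[z_2]\big).
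\end{align*}
By \eqref{integr} and Gronwall's inequality, $\dbE\,\Pi[\tilde z]$ is bounded on $[s,T)$ and $\dbE\int_s^T|\tilde w|^2dt<\infty$. Thus $u\in\sU[s,T]$, and the state extends continuously to $T$. Since $\alpha_i\ge1$, we have $\dbE|\tilde z(t)|^2\le K(T-t)$. Hence $z(T)=\Gamma_0y(T)$, and $u$ is optimal by \eqref{opt}.
\end{proof}

For necessity, we first extract a deterministic pair $(\Gamma,\Lambda)$ from the optimal controls by linear regression on $y$.

\begin{lemma}\label{lem:nec}
Suppose that, for some $s<T$, an optimal control exists at $(s,x)$ for every $x$. Then {\rm(C1)} holds. Moreover, on $[0,T-s]$ there are an absolutely continuous $\Gamma^*$ with $\Gamma^*(0)=\Gamma_0$ and a square-integrable $\Lambda^*$ whose residuals satisfy
$$\Pi^{1/2}\rho_0^*,\ \Pi^{1/2}\rho_1^*\in L^2(0,T-s).$$
\end{lemma}

\begin{proof}
Let $x\in\cS$. By \eqref{opt}, an optimal pair has $y\equiv0$ and $v=0$, so $(X,u)\in\cZ$ almost everywhere. Continuity of $X$ gives $x\in\bx\cZ$. This is (C1).

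Next take optimal controls for an orthonormal basis of initial states in $\cS^\perp$. Collect the components $y,z,w$ as the columns of matrices $Y,Z,U$. They solve \eqref{yz}, with $Z(s)=0$ and $Z(T)=\Gamma_0Y(T)$. Define
$$\Gamma^*(T-t)=\dbE[Z(t)Y(t)^\top]\Sigma(t)^{-1},\qquad\Lambda^*(T-t)=\dbE[U(t)Y(t)^\top]\Sigma(t)^{-1}.$$
Then $\Lambda^*\in L^2$, $\Gamma^*$ is absolutely continuous with derivative in $L^2$, and $\Gamma^*(0)=\Gamma_0$. The matrices $\widetilde Z=Z-\Gamma^*Y$ and $\widetilde U=U-\Lambda^*Y$ solve \eqref{err}, and
\begin{equation}\label{orth}
\dbE[\widetilde ZY^\top]=0,\qquad\dbE[\widetilde UY^\top]=0,\qquad\widetilde Z(s)=\widetilde Z(T)=0 .
\end{equation}
Differentiating the first identity gives $\rho_0^*\Sigma+\rho_1^*\Sigma\bar C^\top=0$, that is, $\rho_0^*=-\rho_1^*\Upsilon$. It therefore suffices to estimate $\rho_1^*$.

Apply It\^o's formula to $\Pi_N[\widetilde Z]$. By \eqref{orth}, the cross terms containing the residuals have zero expectation. By \eqref{Ric},
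$$\frac d{dt}\dbE\,\Pi_N[\widetilde Z]\ge-\dbE\big(|\widetilde Z|^2+|\widetilde U|^2\big)+\dbE\,\Pi_N[\rho_1^*Y].$$
Integrate over $[s,T]$ and use $\Sigma\ge K^{-1}I$. This gives
$$\int_0^{T-s}\Pi_N[\rho_1^*]\,d\tau\le K\,\dbE\int_s^T\big(|\widetilde Z|^2+|\widetilde U|^2\big)dt .$$
The right side does not depend on $N$, and monotone convergence finishes the proof.
\end{proof}

It remains to replace $(\Gamma^*,\Lambda^*)$ by polynomials. We cannot take Taylor polynomials, since $\Lambda^*$ is only square-integrable. Instead we use Laplace transforms and improve a polynomial pair by half an order at a time.

Put $\tau_0=T-s$. For an integrable matrix function $f$ on $(0,\tau_0)$, let
$$f^{[j]}(\lambda)=\lambda\int_0^{\tau_0}(\lambda\tau)^je^{-\lambda\tau}f(\tau)\,d\tau,\qquad j=0,1,\dots$$
Let $H_\lambda=\diag(\lambda^{\alpha_i/2})$. For $\beta\in\frac12\mathbb Z$, let $\cO_\beta$ be the space of integrable functions $f$, with values in the linear maps $\cS^\perp\to\cS$, such that
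$$H_\lambda f^{[j]}(\lambda)=o(\lambda^\beta)\quad\text{as }\lambda\to\infty,\text{ for every }j\ge0 .$$
These spaces increase with $\beta$, and every integrable $f$ belongs to one of them. We need four elementary facts.

\begin{itemize}
\item[(L1)] If $l\in L^2$, then $l^{[j]}=o(\lambda^{1/2})$. If $\Pi^{1/2}f\in L^2$, then $f\in\cO_{1/2}$. Indeed, the Cauchy--Schwarz inequality bounds the contribution of $(0,\e)$ to row $i$ of $f^{[j]}$ by $K\lambda^{(1-\alpha_i)/2}\|\tau^{-\alpha_i/2}f_i\|_{L^2(0,\e)}$, and the rest is exponentially small. The same argument with $\alpha_i=0$ applies to $l$.

\item[(L2)] $\cO_\beta$ is stable under right multiplication by smooth matrix functions. This follows from Taylor's formula, since $(\tau^rf)^{[j]}=\lambda^{-r}f^{[j+r]}$ and a remainder $f\cdot O(\tau^N)$ contributes $O(\lambda^{1-N})$.

\item[(L3)] For smooth $f$ we have $f^{[j]}=\sum_{r<N}\frac{(r+j)!}{r!}f^{(r)}(0)\lambda^{-r}+O(\lambda^{-N})$. So $f\in\cO_\beta$ if and only if the bound holds for $j=0$. For $\beta\ge1/2$, this is also equivalent to $\im f^{(r)}(0)\subset\cE_{2r+2\beta}$ for all $r$.

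\item[(L4)] If $g$ is absolutely continuous and $g(0)=0$, then $(g')^{[j]}=\lambda g^{[j]}-j\lambda g^{[j-1]}$ up to an exponentially small error, by integration by parts.
\end{itemize}

By (L3), the inclusions in (C2) say exactly that $(\rho_0,\rho_1)\in\cO_1\times\cO_{1/2}$. Write
$$\sigma_0(g,l)=g'+A_1g+B_1l,\qquad\sigma_1(g,l)=C_1g+D_1l .$$
Adding $(g,l)$ to $(\Gamma,\Lambda)$ adds $(\sigma_0-g\bar A,\ \sigma_1-g\bar C)$ to $(\rho_0,\rho_1)$.

\begin{lemma}\label{lem:gain}
Let $\beta\ge1/2$, let $g$ be absolutely continuous with $g(0)=0$, and let $l\in L^2$. If either $(\sigma_0,\sigma_1)$ or $(\sigma_0-g\bar A,\sigma_1-g\bar C)$ belongs to $\cO_{\beta+1/2}\times\cO_\beta$, then $g\in\cO_{\beta-1/2}$.
\end{lemma}

\begin{proof}
For constant matrices $\hat g,\hat l$, put $\hat d=(\lambda I+A_1)\hat g+B_1\hat l$. Applying \eqref{Ric} and \eqref{ARE} to each column gives
$$\lambda\widehat\Pi[\hat g]\le|\hat g|^2+|\hat l|^2+\widehat\Pi[C_1\hat g+D_1\hat l]+2\lan\widehat\Pi\hat g,\hat d\ran .$$
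By \eqref{diag}, for large $\lambda$,
\begin{equation}\label{resolvent}
\lambda^{1/2}|H_\lambda\hat g|\le K\big(|\hat l|+|H_\lambda(C_1\hat g+D_1\hat l)|+\lambda^{-1/2}|H_\lambda\hat d|\big).
\end{equation}
In the first case, take $\hat g=g^{[j]}$ and $\hat l=l^{[j]}$. By (L4), $\hat d=\sigma_0^{[j]}+j\lambda g^{[j-1]}$ up to an exponentially small error. With (L1), inequality \eqref{resolvent} becomes
$$\lambda^{1/2}|H_\lambda g^{[j]}|\le o(\lambda^\beta)+Kj\lambda^{1/2}|H_\lambda g^{[j-1]}| .$$
Induction on $j$ gives $g\in\cO_{\beta-1/2}$.

In the second case, suppose that $g\in\cO_\gamma$ with $\gamma\ge\beta$. By (L2), $(\sigma_0,\sigma_1)\in\cO_{\gamma+1/2}\times\cO_\gamma$. The first case then gives $g\in\cO_{\gamma-1/2}$. Start from a large $\gamma$ and iterate.
\end{proof}

\begin{proposition}\label{prop:poly}
If a pair $(\Gamma^*,\Lambda^*)$ as in Lemma \ref{lem:nec} exists, then {\rm(C2)} holds.
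\end{proposition}

\begin{proof}
By (L1), $\rho_0^*,\rho_1^*\in\cO_{1/2}$. Say that a polynomial pair $(\Gamma,\Lambda)$ with $\Gamma(0)=\Gamma_0$ has \emph{level} $\beta$ if $(\rho_0,\rho_1)\in\cO_{\beta+1/2}\times\cO_\beta$. The pair $(\Gamma_0,0)$ has some level, and we need a pair of level $1/2$. So let $(\Gamma,\Lambda)$ have level $\beta\ge1$. We construct a pair of level $\beta-1/2$.

Put $g^*=\Gamma^*-\Gamma$ and $l^*=\Lambda^*-\Lambda$. The second case of Lemma \ref{lem:gain} gives $g^*\in\cO_{\beta-1/2}$. By (L2),
$$\rho_0+\sigma_0(g^*,l^*)=\rho_0^*+g^*\bar A\in\cO_\beta,\qquad
\rho_1+\sigma_1(g^*,l^*)=\rho_1^*+g^*\bar C\in\cO_{\beta-1/2}.$$
Recall that $g^*$ is continuous with $g^*(0)=0$. By (L1) and (L4), the functions $\hat g=(g^*)^{[0]}$ and $\hat l=(l^*)^{[0]}$ satisfy
\begin{equation}\label{asym}
\begin{cases}
\hat g=o(1),\qquad\hat l=o(\lambda^{1/2}),\\
H_\lambda\big(\rho_0^{[0]}+(\lambda I+A_1)\hat g+B_1\hat l\big)=o(\lambda^\beta),\\
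H_\lambda\big(\rho_1^{[0]}+C_1\hat g+D_1\hat l\big)=o(\lambda^{\beta-1/2}).
\end{cases}
\end{equation}
By (L3), replacing $\rho_0^{[0]}$ and $\rho_1^{[0]}$ by sufficiently long expansions in $1/\lambda$ does not change the solutions of \eqref{asym}. Lemma \ref{lem:laurent} then shows that \eqref{asym} also has a solution in Laurent polynomials. By the first line, this solution has the form
$$\hat g=\sum_{r\ge1}r!\,g_r\lambda^{-r},\qquad\hat l=\sum_{r\ge0}r!\,l_r\lambda^{-r}.$$

Let $g=\sum_{r\ge1}g_r\tau^r$ and $l=\sum_{r\ge0}l_r\tau^r$. Then $g^{[0]}$ and $l^{[0]}$ differ from $\hat g$ and $\hat l$ by exponentially small terms. By \eqref{asym}, (L3) and (L4),
\begin{equation}\label{better}
\rho_0+\sigma_0(g,l)\in\cO_\beta,\qquad\rho_1+\sigma_1(g,l)\in\cO_{\beta-1/2}.
\end{equation}
In particular, $(\sigma_0(g,l),\sigma_1(g,l))\in\cO_{\beta+1/2}\times\cO_\beta$. The first case of Lemma \ref{lem:gain} and (L2) give $g\bar A,\ g\bar C\in\cO_{\beta-1/2}$. Together with \eqref{better}, this shows that $(\Gamma+g,\Lambda+l)$ has level $\beta-1/2$.
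\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The implication (1)$\Rightarrow$(2) is trivial. Lemma \ref{lem:nec} and Proposition \ref{prop:poly} give (2)$\Rightarrow$(3). Lemma \ref{lem:suff} gives (3)$\Rightarrow$(1) and the optimality of \eqref{feedback}. The function $\Pi$ solves an analytic ODE, so $\Theta$ is analytic on $[0,T)$. The growth bound follows from \eqref{diag} and $|\Psi(\Pi)|\le K|\Pi|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1). Since $\cS_1=B(\Ker R\cap\Ker D)$, the stated inclusion means $\cS=\{0\}$. In that case the bounded feedback $\widetilde\Theta$ is optimal by \eqref{opt}. Conversely, under an optimal $L^2$ feedback the linear map $X(0)\mapsto\dbE X(T)$ is invertible. By \eqref{opt}, its range lies in $\{z=\Gamma_0y\}$, which has codimension $\dim\cS$. So $\cS=\{0\}$.

(2). The objects $\cS,\cZ,P_*,F,\widetilde G,\Gamma_0$ are obtained by linear algebra. The derivatives of $\widetilde\Theta$ at $T$ are rational functions of $\widetilde G$, found by differentiating the reduced Riccati equation. Each $\cE_j$ is defined from \eqref{ARE} by a first-order formula over the reals, so quantifier elimination computes a basis of it. Compute these spaces until $\cE_j=\cS$. Conditions (C1) and (C2) are then decided by Gaussian elimination. None of these steps involves the number $T$.

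(3). In case (a), condition (C2) is void. Since $D\cN=\im D_1\subset\cS$, the inclusion in (c) is equivalent to
\begin{equation}\label{casec}
\bar C(0)=\gamma I,\qquad\im c(0)\subset\im D_1,\qquad\im(C_1-\gamma I)\subset\im D_1 .
\end{equation}
For small $\tau$, the matrix $\widetilde P(T-\tau)$ is the reduced terminal weight of a nearby element of the open set $\cG_T$. So in case (c), \eqref{casec} also holds with $\bar C(\tau)$ and $c(\tau)$.

In both cases (b) and (c), the range of $C_1\Gamma+c-\Gamma\bar C$ therefore lies in $\im D_1$, for all $\Gamma$ and small $\tau$. With $D_1^\dagger$ the Moore--Penrose inverse, the choice $\Lambda=-D_1^\dagger(C_1\Gamma+c-\Gamma\bar C)$ gives $\rho_1=0$. The equation $\rho_0=0$ is then a linear analytic ODE for $\Gamma$, which we solve with $\Gamma(0)=\Gamma_0$. Taylor polynomials of $\Gamma$ and $\Lambda$ of high degree satisfy (C2).

In general, since $\cE_1=\{0\}$, condition (C2) implies
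\begin{equation}\label{zero}
\chi\big(c(0)+C_1\Gamma_0-\Gamma_0\bar C(0)\big)=0,
\end{equation}
where $\chi$ is the orthogonal projection of $\cS$ onto $\cS\cap(\im D_1)^\perp$. The left side is a rational function of $G$. So either \eqref{zero} confines $G$ to a proper algebraic subset, or it holds on all of $\cG_T$.

Assume the latter, and assume that (a) and (b) fail. By Theorem \ref{thm:value}, we can vary $\Gamma_0$ arbitrarily without leaving $\cG_T$, keeping $\widetilde G$ and the restriction of $G-P_*$ to $\cS$ fixed. Hence $\chi c(0)=0$, and $\chi C_1\Gamma=\chi\Gamma\bar C(0)$ for all $\Gamma$. The second identity reads $I\otimes\chi C_1=\bar C(0)^\top\otimes\chi$. Since $\chi\ne0$ and $\cS^\perp\ne\{0\}$, it forces $\bar C(0)=\gamma I$ and $\chi C_1=\gamma\chi$ for some $\gamma\in\dbR$. The last equation shows that $\gamma$ does not depend on $G$. Thus \eqref{casec} holds for all $G\in\cG_T$, which is case (c).
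\end{proof}

\section{Examples}\label{sec:ex}

In Example \ref{ex:intro} the algorithm returns $\cS=\dbR\times\{0\}$, $\cZ=\cS\times\dbR$ and $P_*=0$. We find $\widetilde P(s)=e^{T-s}$, $\Gamma_0=\theta$, $\bar C=1$ and $\rho_1=-\Gamma$. Since $\cE_1=\{0\}$, condition (C2) forces $\theta=0$. For $\theta=0$ it holds with $\Gamma=0$ and $\Lambda=0$.

There the lowest-order equation of (C2) decides. The next example shows that equations of every order, and non-integer exponents $\alpha_i$, are needed in general.

\begin{example}\label{ex:chain}
Let $k,r\ge1$ and $j\ge0$ be integers. The state is
$$X=(y,\xi_1,\dots,\xi_{k+1},\eta_1,\dots,\eta_j,\zeta_1,\dots,\zeta_r),$$
and the control is $(u_0,\dots,u_{j+1})$. With the conventions $\eta_0=\xi_1$ and $\zeta_{r+1}=u_{j+1}$, let
\begin{align*}
&dy=0,\qquad d\xi_i=\xi_{i+1}dt\ \ (i<k),\qquad d\xi_k=(\xi_{k+1}+y)\,dt,\qquad d\xi_{k+1}=u_0\,dt,\\
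&d\eta_i=u_i\,dt+\eta_{i-1}dW\ \ (1\le i\le j),\\
&d\zeta_1=\zeta_2\,dt+\eta_j\,dW,\qquad d\zeta_i=\zeta_{i+1}dt\ \ (2\le i\le r).
\end{align*}
The cost is $\dbE|X(T)|^2$. We claim that the problem is open-loop solvable if and only if
\begin{equation}\label{threshold}
2^j(2k+1)\ge2r .
\end{equation}

The algorithm returns $\cS=\{y=0\}$, $\cZ=\cS\times\dbR^{j+2}$ and $P_*=0$. So (C1) holds with $F=0$, and the value is $y^2$. The maps $\Gamma_0,\bar A,\bar C,c$ vanish, and $a$ is the unit vector of the coordinate $\xi_k$. Let $\mathbf e$ be the unit vector of the coordinate whose noise is $\xi_1dW$. Then $\rho_1=\Gamma_{\xi_1}\mathbf e$.

Equation \eqref{ARE} has a block diagonal solution, obtained by solving for the blocks $\zeta,\eta_j,\dots,\eta_1,\xi$ in this order. For a deterministic chain of $r$ integrators, rescaling time shows that the cost of reaching zero in time $\tau$ is comparable to $\sum_i\tau^{-2(r-i)-1}\zeta_i^2$. By \eqref{diag}, the $\zeta_1$-entry of $\widehat\Pi(\lambda)$ is comparable to $\lambda^{2r-1}$. Each $\eta$-entry $p$ solves $p^2=\lambda p+1+p_-$, where $p_-$ is the entry of the coordinate whose noise it drives. Hence
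$$\widehat\Pi(\lambda)[\mathbf e]\asymp\lambda^\alpha,\qquad\alpha=\max\{1,\ 2^{-j}(2r-1)\}.$$

The $\xi$-block dominates that of a deterministic chain of $k+1$ integrators. So (C2) requires the $\xi_i$-component of $\rho_0$ to be $O(\tau^{k+1-i})$. Starting from $\Gamma_{\xi_{k+1}}=O(\tau)$ and integrating $k$ times, we get
$$\Gamma_{\xi_1}=\frac{(-\tau)^k}{k!}+O(\tau^{k+1}).$$
The condition on $\rho_1$ then gives $\mathbf e\in\cE_{2k+1}$. Conversely, take $\Gamma_{\xi_i}=(-\tau)^{k+1-i}/(k+1-i)!$ for $i\le k$, and let $\Lambda$ and the other components of $\Gamma$ vanish. Then $\rho_0=0$, and (C2) holds if $\mathbf e\in\cE_{2k+1}$. So solvability is equivalent to $\alpha<2k+1$, which is \eqref{threshold}.
\end{example}

The last example shows that stable finiteness cannot be replaced by finiteness.

\begin{example}\label{ex:boundary}
Consider
$$dX_1=u\,dt,\quad dX_2=X_3\,dt+u\,dW,\quad dX_3=-X_2\,dt,\qquad J=\dbE\Big[\int_s^TX_1^2\,dt+X_2(T)^2\Big].$$
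The cost is nonnegative, so the value is finite for every $T$. Since $\Ker D=\{0\}$, we have $\cS=\{0\}$, and (C1) and (C2) are void. Up to a term independent of $u$,
$$J=\dbE\int_s^T\big(X_1^2+\cos^2(T-t)\,u^2\big)dt .$$
For $T<\pi/2$ the cost is uniformly convex, and the problem is solvable. For $T\ge\pi/2$, take $s=T-\pi/2$ and $X_1(s)=1$. Testing optimality against deterministic variations, an optimal control would satisfy
$$\sin^2(t-s)\,\dbE u(t)=-\int_t^T\dbE X_1\,dr=\text{const}+(t-s)+o(t-s)\qquad(t\downarrow s).$$
This is impossible for $\dbE u\in L^2$. So on the boundary of $\cG_T$ the criterion can fail, and solvability can depend on the horizon.
\end{example}

\section{Concluding Remarks}\label{sec:cr}

For stably finite homogeneous problems with constant coefficients and scalar noise, the results above compute the value, decide open-loop and closed-loop solvability, and give an optimal feedback whenever the problem is open-loop solvable. In this class the countably many singular times allowed in \cite{Mei} can be reduced to the terminal time alone.

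The criterion takes stable finiteness as given. This is automatic for a nonnegative running cost and $G>0$. For indefinite data, checking it requires solving the reduced Riccati equation on $[0,T]$, as in Theorem \ref{thm:value}. We have not treated terminal weights on the boundary of $\cG_T$, time-varying coefficients, or solvability at a single initial state. We also give no complexity bound for computing the spaces $\cE_j$.

\appendix

\section{Semialgebraic functions}\label{app}

We use two standard facts from \cite{BCR}.

First, a set defined by polynomial equalities and inequalities, Boolean operations and quantifiers over the reals is semialgebraic. For real algebraic coefficients the quantifiers can be eliminated by an algorithm (Tarski--Seidenberg). In particular, the positive square root and the Moore--Penrose inverse of a semialgebraic matrix function are semialgebraic.

Second, a real semialgebraic function of $\lambda$ is given, for large $\lambda$, by a convergent Puiseux series $\sum_{i\le i_0}c_i\lambda^{i/p}$, with integers $i_0$ and $p\ge1$.

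\begin{lemma}\label{lem:laurent}
Let $\mathsf M(\lambda)$ be a matrix and $\mathsf b(\lambda)$ a vector whose entries are Laurent polynomials, and let $\omega_i\in\mathbb Q$. Suppose that some function $x(\lambda)$ satisfies
$$\big(\mathsf M(\lambda)x(\lambda)+\mathsf b(\lambda)\big)_i=o(\lambda^{\omega_i})\quad\text{as }\lambda\to\infty,\text{ for all }i .$$
Then some vector of Laurent polynomials does so too.
\end{lemma}

\begin{proof}
Let $\mathsf D=\diag(\lambda^{-\omega_i})$. The vector $x_0=-(\mathsf D\mathsf M)^\dagger\mathsf D\mathsf b$ minimizes $|\mathsf D(\mathsf Mx+\mathsf b)|$ for each $\lambda$, so it satisfies the estimates. It is semialgebraic and hence has a Puiseux expansion. All exponents occurring in $(\mathsf Mx_0+\mathsf b)_i$ are smaller than $\omega_i$.

Let $x_1$ be the part of $x_0$ with integer exponents. Then $\mathsf Mx_1+\mathsf b$ is the part of $\mathsf Mx_0+\mathsf b$ with integer exponents, so $x_1$ satisfies the estimates as well. Discarding sufficiently negative powers of $\lambda$ from $x_1$ preserves them.
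\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CLZ} S. Chen, X. Li and X. Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, \emph{SIAM J. Control Optim.} 36 (1998), 1685--1702.

\bibitem{CA} D. J. Clements and B. D. O. Anderson, \emph{Singular Optimal Control: The Linear-Quadratic Problem}, Springer, 1978.

\bibitem{Goh} B. S. Goh, The second variation for the singular Bolza problem, \emph{SIAM J. Control} 4 (1966), 309--325.

\bibitem{Goreac} D. Goreac, A Kalman-type condition for stochastic approximate controllability, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 183--188.

\bibitem{HS} M. L. J. Hautus and L. M. Silverman, System structure and singular control, \emph{Linear Algebra Appl.} 50 (1983), 369--402.

\bibitem{KT} M. Kohlmann and S. Tang, Minimization of risk and linear quadratic optimal control theory, \emph{SIAM J. Control Optim.} 42 (2003), 1118--1142.

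\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{Mei} H. Mei, A unified theory of solvability for stochastic linear-quadratic control problems I: The homogeneous case, arXiv preprint, October 2026.

\bibitem{Seidman} T. I. Seidman, How violent are fast controls?, \emph{Math. Control Signals Systems} 1 (1988), 89--95.

\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.

\bibitem{WSY} H. Wang, J. Sun and J. Yong, Weak closed-loop solvability of stochastic linear-quadratic optimal control problems, arXiv:1806.05215.

\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.

\bibitem{ZYM} F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.

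\bibitem{ZX} H. Zhang and J. Xu, On irregular linear quadratic control: Stochastic case, arXiv:1712.08866.

\end{thebibliography}

\end{document}
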